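# A Sharp Sparseness Threshold for the Fixed-Basis Step of Sparse Non-Negative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithms of M. Heiler and C. Schnörr in *JMLR 7 (2006)* for sparsity-constrained non-negative matrix factorization (NMF) fix one factor and seek a local optimum for the other. We determine when this step can be solved globally. Fix a non-negative rational basis of full column rank, and let $q$ be the size of its largest connected group of overlapping basis functions. Fix rational sparseness bounds $0<s^{\min}\le s^{\max}\le1$ with $s^{\min}<1$. If

$$s^{\min}(2-s^{\min})+(q-1)\,s^{\max}(2-s^{\max})\le 1,$$

then globally optimal coefficients can be computed in polynomial time for all data, with an exponent depending on the number of basis functions. In every other case the step is weakly NP-hard, and suitable non-negative data produce exponentially many strict local minima, each suboptimal by a constant fraction of the data energy.

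**Keywords:** non-negative matrix factorization, sparsity, reverse-convex programming, semidefinite relaxation, complexity dichotomy

## 1. Introduction

Hoyer (2004) proposed to control the sparseness of *non-negative matrix factorization (NMF)* through the ratio of the $\ell_1$- and $\ell_2$-norms. Heiler and Schnörr (2006) allowed this ratio to range over an interval and observed that the feasible vectors then lie between two second order cones. With the basis fixed, the coefficients solve a least squares problem with one *reverse-convex* constraint per basis function. Since general global methods for such programs are expensive, their algorithms aim at a local optimum. It is natural to ask whether this concession is necessary.

For a single basis function it is not: the problem is a projection, for which exact algorithms exist (Hoyer, 2004; Potluru et al., 2013). Known lower bounds concern other problems. NMF is NP-hard when both factors vary (Vavasis, 2009), even in rank two (Vandaele, 2026). So is maximizing a quadratic form, given as input, under $\ell_1$- and $\ell_2$-constraints (Li and Xia, 2026), and so is a sparse orthogonal Procrustes problem with two columns (Del Pia and Zhou, 2026).

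On the positive side, semidefinite relaxations of quadratic problems in a matrix variable are exact if the number of columns is large compared with the number of constraints, or with the dimension spanned by their linear terms (Beck, 2007; Wang and Kılınç-Karzan, 2022). These criteria do not cover NMF, where every entry carries a sign constraint. To our knowledge, the complexity of the coefficient step was not known for any fixed non-orthogonal basis.

In this work we settle it for every fixed basis of full column rank. The sparseness bounds limit the number of zeros in each row of the coefficient matrix. If there are too few zeros to place one in every column, a semidefinite relaxation can be rounded without loss. As soon as there are enough, columns can act as binary switches and the problem is NP-hard. The two regimes meet without a gap, and the numerical values of the basis play no role. The classification concerns this step, not the joint optimization of both factors.

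**Organization.** Section 2 states the problem and the results. Section 3 treats the tractable regime. Section 4 prepares Lagrange multipliers for the hard regime, and Section 5 uses them to prove the lower bounds. Section 6 gives examples, and Section 7 concludes.

**Notation.** Rows and columns of a matrix $H$ are written $H_{j\bullet}$ and $H_{\bullet i}$. The vector of ones is $e$, and $e_j$ is a unit vector. We use $\|\cdot\|$ for the Euclidean and Frobenius norms and $\langle\cdot,\cdot\rangle$ for their inner products. Inequalities between arrays hold entrywise, and $\succeq$ is the semidefinite order. Row indices of the data matrix are called *pixels*. Running times refer to the Turing model.

## 2. The Fixed-Basis Problem

This section defines the problem, lists our assumptions, and states the threshold.

### 2.1 Sparsity Constraints

Hoyer's sparseness of a non-zero $x\in\mathbb R^n_+$, $n\ge2$, is $\mathrm{sp}(x)=(\sqrt n-\|x\|_1/\|x\|)/(\sqrt n-1)$. It equals $s$ exactly when $\|x\|_1^2=k(s)\|x\|^2$, where

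$$k(s):=\big((1-s)\sqrt n+s\big)^2 .$$

Given data $V\in\mathbb R_+^{m\times n}$ and a basis $W\in\mathbb R_+^{m\times r}$, the $H$-step of Heiler and Schnörr (2006, eqs. (6) and (30)) is

$$\begin{aligned}\min_{H\in\mathbb R_+^{r\times n}}\quad &f(H):=\|V-WH\|^2\\ \text{s.t.}\quad&\frac{t_j^2}{k(s^{\min})}\le\|H_{j\bullet}\|^2\le\frac{t_j^2}{k(s^{\max})},\qquad j=1,\dots,r,\end{aligned}\tag{1}$$

where $t:=He$ is the vector of row sums. We admit zero rows, so that the feasible set is closed. Throughout, $A:=W^\top W$ and $B:=W^\top V=(b_1,\dots,b_n)$.

### 2.2 Assumptions

1. $W$ is rational and $A$ is positive definite.
2. The bounds are rational, with $0<s^{\min}\le s^{\max}\le1$ and $s^{\min}<1$.
3. $W$ and the bounds are fixed. The input is a rational $V\ge0$ with an arbitrary number $n$ of columns. All constants may depend on $W$ and the bounds.

The excluded values of $s^{\min}$ are easy. For $s^{\min}=0$ the problem is convex, and for $s^{\min}=1$ there are only $n^r$ supports to try. Hoyer's equality constraints, $s^{\min}=s^{\max}$, are included.

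### 2.3 The Threshold

The *overlap graph* of $W$ joins $j\ne l$ if $A_{jl}>0$, that is, if the two basis functions share a pixel. Let $q$ be the size of its largest connected component, and define

$$z(s):=s(2-s),\qquad \sigma:=z(s^{\min})+(q-1)\,z(s^{\max}).$$

For large $n$, $z(s)$ is the largest fraction of zeros in a vector of sparseness $s$.

**Theorem 1** *Under the assumptions of Section 2.2:*

*(a) If $\sigma\le1$, a global minimizer of (1), with real algebraic entries, can be computed in polynomial time.*

*(b) If $\sigma>1$, then given $V$ and rationals $\gamma$ and $\omega>0$ in binary, it is NP-hard to distinguish whether the minimum of (1) equals $\gamma$ or exceeds $\gamma+\omega$.*

The same threshold governs the local minima, without any complexity hypothesis.

**Theorem 2** *Under the assumptions of Section 2.2:*

*(a) If $\sigma\le1$ and $n$ is sufficiently large, every local minimizer of (1) is globally optimal among feasible matrices with the same row sums. With prescribed row sums, (1) has an exact semidefinite relaxation.*

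*(b) If $\sigma>1$, there is $c>0$ with the following property. For every sufficiently large square number $n$, some non-zero $V\ge0$ admits at least $2^{cn}$ strict local minimizers with identical row sums. Each can be improved by at least $c\|V\|^2$ by permuting its columns.*

## 3. Solving the Problem Below the Threshold

We use the following condition:

$$\big(n-k(s^{\min})\big)+(q-1)\big(n-k(s^{\max})\big)\le n-q-3.\tag{2}$$

Since $n-k(s)=z(s)n-2s(1-s)\sqrt n-s^2$, the left side is at most $\sigma n-2s^{\min}(1-s^{\min})\sqrt n$. Thus (2) holds for all large $n$ whenever $\sigma\le1$, including the boundary case $\sigma=1$.

### 3.1 A Semidefinite Relaxation

Consider

$$\begin{aligned}\min_{H\ge0,\ S\succeq0}\quad&f(H)+\operatorname{tr}(AS)\\ \text{s.t.}\quad&\frac{t_j^2}{k(s^{\min})}\le\|H_{j\bullet}\|^2+S_{jj}\le\frac{t_j^2}{k(s^{\max})},\qquad j=1,\dots,r.\end{aligned}\tag{3}$$

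Setting $S=0$ gives (1). The minimum is attained because $A\succ0$. In terms of $G:=HH^\top+S$, the objective is the affine function $\|V\|^2-2\langle B,H\rangle+\operatorname{tr}(AG)$, and $G\succeq HH^\top$ is a linear matrix inequality by the Schur complement. For prescribed $t$, problem (3) is therefore a semidefinite program.

### 3.2 Rounding Algorithm

We absorb $S$ into $H$ using columns without zeros. The procedure combines rank reduction (Barvinok, 1995; Pataki, 1998) with the null-space walk of Beck and Fiala (1981). Entries of $S$ between different components of the overlap graph affect neither the objective nor the bounds. We discard them and treat each component $C$, with its block $S_C$, separately.

- **Initialization.** Multiply $S_C$ by the smallest factor in $[0,1]$ that preserves feasibility. If now $S_C=0$, stop. Otherwise write $S_C$ as a sum of at most $|C|$ terms $vv^\top$, with $v\ne0$ supported on $C$.
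- **Iteration.** Take the next term $vv^\top$ and set $w=0\in\mathbb R^n$. Repeat the following while $\|w\|<1$. Call column $i$ *free* if $(H+vw^\top)_{ji}>0$ for all $j$ with $v_j\ne0$. Choose $d\neq0$, supported on a set of $q+3$ free columns, orthogonal to $e$, to $B^\top v$, and to all $H_{j\bullet}$ with $j\in C$. Move $w$ in direction $d$ until $\|w\|=1$ or a column ceases to be free.
- **Update.** Replace $(H,S)$ by $(H+vw^\top,S-vv^\top)$ and continue with the next term.

**Proposition 3** *Suppose (2) holds and $(H,S)$ is feasible for (3). The algorithm returns a matrix $H'$, feasible for (1), with*

$$H'e=He,\qquad f(H')\le f(H)+\operatorname{tr}(AS),\qquad\|H'-H\|^2\le r\operatorname{tr}S .$$

**Proof** The initialization does not increase the objective. If it leaves $S_C\ne0$, some row $j_0\in C$ attains its lower bound, $G_{j_0j_0}=t_{j_0}^2/k(s^{\min})$.

The vector $w$ remains orthogonal to $e$, to $B^\top v$, and to the rows indexed by $C$. An update with $\|w\|=1$ therefore preserves $t$, $\langle B,H\rangle$, and the diagonal blocks of $G$. Hence it preserves feasibility and the objective of (3).

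It remains to show that $d$ exists. If $v_j\ne0$, then $G_{jj}>0$ and so $t_j>0$. Row $j$ of $H+vw^\top$ is non-negative, has sum $t_j$, and has squared norm at most $G_{jj}$. By the Cauchy-Schwarz inequality it has at least $t_j^2/G_{jj}$ positive entries. It thus has at most $n-k(s^{\max})$ zeros, and at most $n-k(s^{\min})$ if $j=j_0$. By (2), at least $q+3$ columns are free, while $d$ must satisfy at most $q+2$ homogeneous equations.

A column that ceases to be free is not changed again for the current term, so each term takes at most $n$ moves. Finally, $\|H'-H\|\le\sum\|v\|\le\sqrt{r\operatorname{tr}S}$. ∎

**Proof of Theorem 2(a)** Exactness for prescribed row sums follows from Proposition 3. Let $H$ be a local minimizer, and suppose a feasible $\tilde H$ with the same row sums has $f(\tilde H)<f(H)$. For $0<\theta<1$, the pair

$$H_\theta=(1-\theta)H+\theta\tilde H,\qquad S_\theta=\theta(1-\theta)(H-\tilde H)(H-\tilde H)^\top$$

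has $G=(1-\theta)HH^\top+\theta\tilde H\tilde H^\top$. It is feasible for (3), with value $(1-\theta)f(H)+\theta f(\tilde H)<f(H)$. As $\theta\to0$, its roundings converge to $H$, a contradiction. ∎

### 3.3 Optimizing the Row Sums

Problem (3) is not convex in $t$. We solve it by reduction to a bounded number of variables, using two standard facts (Basu et al., 2006, Chapters 13 and 14). For a finite family of rational polynomials of bounded degree in a bounded number of variables, one can in polynomial time

1. list all realizable sign vectors, and
2. decide whether one of the polynomials attains a minimum on a set defined by sign conditions on the others and, if so, compute a minimizer in a real algebraic number field of bounded degree.

Sign enumeration is a familiar tool for block-structured programs (see, e.g., Del Pia, 2026).

Call a sequence $(Q_1,\dots,Q_n)$ of subsets of $\{1,\dots,r\}$ a *pattern* if, for some $M\succ0$ and $\mu\in\mathbb R^r$, each $Q_i$ is the support of the solution to

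$$\min_{h\ge0}\ h^\top Mh-2(b_i-\mu)^\top h.\tag{4}$$

The *subspace* of a pattern consists of all $H$ with $H_{\bullet i}=F_{Q_i}(b_i)$, where one affine map $F_Q:\mathbb R^r\to\mathbb R^r$ may be chosen for each subset $Q$. It has $2^rr(r+1)$ linear parameters. It contains the matrix of solutions to (4), because a solution with support $Q$ equals $M_{QQ}^{-1}(b_i-\mu)_Q$ on $Q$.

**Proposition 4** *All patterns can be listed in polynomial time. Problem (3) has an optimal solution with $H$ in the subspace of some pattern.*

**Proof** The solution of (4) has support $Q$ exactly when $M_{QQ}^{-1}(b_i-\mu)_Q>0$ and the gradient at this point is non-negative outside $Q$. After multiplication by $\det M_{QQ}$, these are sign conditions on $O(n)$ polynomials of bounded degree in $(M,\mu)$. Adding the principal minors of $M$ and applying fact 1 proves the first claim.

Let $(H^*,G^*)$ be optimal for (3), with row sums $t^*$. For $\nu\ge1$, let $H^\nu$ minimize

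$$-2\langle B,H\rangle+\nu^{-1}\|H\|^2+\nu\|He-t^*\|^2+\nu\|(HH^\top-G^*)_+\|^2$$

over $H\ge0$, where $X_+$ is the positive semidefinite part of $X$. The gradient of $\|X_+\|^2$ is $2X_+$. The first-order conditions therefore say that the columns of $H^\nu$ solve (4) with

$$M=\nu^{-1}I+2\nu(H^\nu H^{\nu\top}-G^*)_+\succ0,\qquad\mu=\nu(H^\nu e-t^*).$$

So each $H^\nu$ lies in one of the finitely many subspaces.

The penalized value of $H^\nu$ is at most $-2\langle B,H^*\rangle+\nu^{-1}\|H^*\|^2$. Since $-2\langle B,H\rangle+\|He-t^*\|^2$ is coercive on $H\ge0$, the $H^\nu$ are bounded. A cluster point $\bar H$ for $\nu\to\infty$ lies in one of the subspaces and satisfies

$$\bar He=t^*,\qquad \bar H\bar H^\top\preceq G^*,\qquad\langle B,\bar H\rangle\ge\langle B,H^*\rangle .$$

Hence $(\bar H,G^*)$ is optimal. ∎

**Proof of Theorem 1(a)** We represent $\sqrt n$ by an additional variable. If (2) fails, $n$ is bounded and fact 2 solves (1) directly. Otherwise, we apply fact 2 to (3) on each subspace, with $S$ and the maps $F_Q$ as unknowns, and round the best solution. By Propositions 3 and 4 the result is optimal for (1).

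The rounding can be performed exactly. It adjoins at most $2r$ square roots, for the Cholesky decompositions and for the last move of each term, so the field degree stays bounded. For a given term, each direction $d$ is obtained by Cramer's rule from $H$, $B$ and $v$. Every move except the last has the form

$$w\leftarrow w-\frac{w_i+H_{ji}/v_j}{d_i}\,d .$$

This is an affine map with coefficients of polynomial length, and so is a composition of at most $n$ such maps. There are at most $r$ terms, so all lengths remain polynomial. ∎

**Remark 5** *The exponent of this algorithm grows quickly with $r$, and we do not propose it as a practical solver. In contrast, for prescribed row sums one semidefinite program and the rounding suffice, for any $r$ and $n$ satisfying (2).*

## 4. Multipliers Above the Threshold

From now on $\sigma>1$, so $q\ge2$. Basis functions in different components cover disjoint pixels. If the data vanish outside the pixels of a largest component, the other rows of $H$ contribute a separate positive definite form to $f$, which is uniquely minimized by zero. We may therefore assume that the overlap graph is connected, that $r=q$, and that $W$ has no zero row.

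We will prescribe solutions and multipliers, and then read off the data from the optimality conditions. The main obstacle is that the data must be non-negative. We ensure this by keeping every $b_i$ in the cone

$$\mathcal K:=\{W^\top y\mid y>0\},$$

which is open because $W^\top$ is surjective.

### 4.1 Column Types

Call a pixel *private* if exactly one basis function is positive on it, and *shared* otherwise. Let $\Pi$ be the set of basis functions having a private pixel.

Every column $x=A^{-1}e_j$ has a negative entry. Otherwise a neighbor $l$ of $j$ would give $0=(Ax)_l\ge A_{lj}x_j>0$. We can therefore choose either of the labels 1 and 2 freely, and then the other so that $(A^{-1})_{12}<0$. Put $z_1:=z(s^{\min})$ and distinguish two cases.

- **Case I: $s^{\max}<1$.** Choose $1\in\Pi$ if $\Pi\ne\emptyset$. Set $J:=\{2,\dots,q\}$ and $s':=s^{\max}$.
- **Case II: $s^{\max}=1$.** Choose $2\notin\Pi$ if possible. Set $J:=\{2\}$, and take a rational $s'\in(s^{\min},1)$ with $z_1+z(s')>1$.

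With $z':=z(s')<1$, in both cases $\zeta:=(1-z_1)/|J|<z'$.

In our solutions, row 1 will have sparseness $s^{\min}$ and the other rows will have sparseness $s'$. Each column will have exactly one zero. Asymptotically, this zero is in row 1 for a fraction $z_1$ of the columns, and in row $j\in J$ for a fraction $\zeta$. Accordingly, for $l\ge2$ put $\psi_l:=1-\zeta$ if $l\in J$, and $\psi_l:=1$ otherwise. Define

$$v^0:=\frac{A^{-1}e_1}{(A^{-1})_{11}},\qquad K:=4\|v^0\|_\infty,\qquad\tau_1:=1,\qquad\tau_l:=\frac{K\psi_l}{1-z'}\quad(l\ge2).$$

The hypothesis $\sigma>1$ enters through $\zeta<z'$, which gives $\tau_l>K$. Fix an integer $\nu$ with

$$\nu>\frac{16(\tau_l-K)}{Kz_1}\qquad\text{for all }l\ge2,\tag{5}$$

and put $K':=(\nu+2)K$. For small $\eta\ge0$, the column types are

$$\begin{aligned}X_1&:=\{0\}\times[K/2,K']^{q-1},\\ X_j&:=\{x\mid |x_1-1|\le\eta,\ x_j=0,\ x_l=K\text{ for }l\ne1,j\},\qquad j\in J.\end{aligned}$$

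### 4.2 Choice of the Multipliers

Let $\alpha$ be half the smallest eigenvalue of $A$. For $D=\operatorname{diag}(0,\delta_2,\dots,\delta_q)\ge0$ and $0\le\varepsilon\le\alpha$, set

$$\tilde A:=A+D-\varepsilon(e_1e_2^\top+e_2e_1^\top)\succeq\alpha I,$$

$$\lambda:=1/(\tilde A^{-1})_{11},\qquad v:=\lambda\tilde A^{-1}e_1,\qquad\Lambda:=\lambda e_1e_1^\top-D.$$

Here $\lambda$ is the multiplier of the min-sparsity constraint of row 1, and the $\delta_l$ belong to the max-sparsity constraints of the other rows. From $v_1=1$ and $\tilde Av=\lambda e_1$ we obtain, for every $d\in\mathbb R^q$,

$$d^\top(A-\Lambda)d=u^\top\tilde Au+2\varepsilon d_1d_2,\qquad u:=d-d_1v.\tag{6}$$

Finally, let $\beta(x):=Ax-\Lambda(x-\tau)$.

**Proposition 6** *There are rational $D$, $\eta\in(0,\frac12]$, $\pi>0$ and $0<\varepsilon\le\min(\alpha,\pi)$, with $D=0$ in Case II, such that the following hold for all $j\in\{1\}\cup J$ and $x\in X_j$:*

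*(i) $v_2<0$, $v_j\ne0$, and $\|v\|_\infty<K/2$.*

*(ii) $2\max_l\delta_l/(1-z')<\min\{\alpha/4,\ \lambda/(2\|v\|^2)\}$.*

*(iii) $\beta(x)-\rho e_j\in\mathcal K$ for $0\le\rho\le\pi$.*

*(iv) If $x+d\ge0$ and $u=d-d_1v$, then $\frac\alpha2\|u\|^2+2\pi d_j\ge2\varepsilon\|d\|^2$.*

**Proof** By compactness, (i)–(iii) persist under small changes of the parameters. We first establish them for $\eta=\pi=\varepsilon=0$.

*Small $D$.* At $D=0$ we have $v=v^0$. For $x\in X_1$ we have $x+v^0>0$, and hence $\beta(x)=A(x+v^0)\in\mathcal K$. So all sufficiently small $D$ satisfy $v_2<0$, $\|v\|_\infty<K/2$, (ii), and (iii) for $j=1$.

*Condition (iii) for $j\in J$.* Now $X_j$ is a single point $x^j$ with exactly one zero, and

$$\beta(x^j)=Ax^j-D(\tau-x^j).$$

If $j\notin\Pi$, then $Wx^j>0$. Thus $Ax^j\in\mathcal K$, and every small $D$ works.

For $j\in\Pi$ we need an observation. Let $\xi^0_l$ be the sum of $W_{\bullet l}$ over the shared pixels, which is positive by connectivity. Suppose a vector $\xi$ satisfies

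$$\xi_l=\xi_l^0\quad(l\notin\Pi),\qquad\xi_l<\xi_l^0\quad(l\in\Pi).\tag{7}$$

Then $\xi=W^\top y$ for a vector $y$ that equals 1 on shared pixels and is negative on private pixels. The non-negative vector $Wx^j$ is positive on shared pixels. For all small $\kappa>0$ we get $Wx^j-\kappa y>0$, and therefore $Ax^j-\kappa\xi\in\mathcal K$.

In Case II, $2\in\Pi$ means that $\Pi$ contains all indices. Then $\xi=0$ satisfies (7), so $D=0$ works. In Case I, take $D=\kappa D^0$, where for $l\ge2$

$$\delta_l^0=\frac{\xi_l^0}{\tau_l-K}\quad(l\notin\Pi),\qquad\delta_l^0=\frac{\xi_l^0}{2\tau_l}\quad(l\in\Pi).$$

If $j\in\Pi$, then also $1\in\Pi$, so $\xi=D^0(\tau-x^j)$ satisfies (7). Fix a sufficiently small $\kappa$.

*Non-vanishing of $v_j$.* Only Case I remains. Each $v_j$ is a rational function of $(\delta_2,\dots,\delta_q)$. If all these variables equal a large number $\theta$, then $v$ is a positive multiple of

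$$(A+\theta I)^{-1}e_1=\sum_{i\ge0}(-1)^i\theta^{-i-1}A^ie_1 .$$

By connectivity, $(A^i)_{j1}>0$ for some $i$, so $v_j$ is not identically zero. An arbitrarily small rational perturbation of $D$ therefore makes every $v_j$ non-zero. Fix this $D$, and then $\eta,\pi>0$, such that (i)–(iii) hold for all sufficiently small $\varepsilon\geq 0$.

*Condition (iv).* We have $d\ge-x\ge-K'e$ and $d_j\ge0$. Consequently,

$$d_1\ge-K',\qquad|v_2|\,d_1=u_2-d_2\le\|u\|+K',\qquad|v_jd_1|\le d_j+\|u\| .$$

Together these give $|d_1|\le C(\min\{1,d_j\}+\|u\|)$. Since $\min\{1,d_j\}^2\le d_j$, it follows that $\|d\|^2\le C'(d_j+\|u\|^2)$. The constants are uniform for small $\varepsilon$. Taking in addition $\varepsilon\le\min\{\alpha/4,\pi\}/C'$ proves (iv). ∎

All these parameters are now fixed, independently of $n$.

## 5. Lower Bounds

We construct the data in Section 5.1, bound the objective in Section 5.2, and derive the two lower bounds in Sections 5.3 and 5.4.

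### 5.1 Construction of the Data

Let $a_1,\dots,a_p\in[1-\eta,1]$ be rationals of total bit length $L\ge p$. Let $n$ be a square, so that $k_1:=k(s^{\min})$ and $k_l:=k(s')$, $l\ge2$, are rational. The columns in $T:=\{1,\dots,p\}$ serve as *switches*. Switch $i$ has the two positions

$$P_{\bullet i}:=(a_i,0,K,\dots,K)^\top\in X_2\qquad\text{and}\qquad P_{\bullet i}-a_iv .$$

By Proposition 6(i), the second position is non-negative and has its zero in row 1. The remaining columns adjust the sparseness of the rows.

**Proposition 7** *There is a constant $C_0$ such that for every square $n\ge C_0L$ one can compute, in time polynomial in $n$, rational columns $P_{\bullet i}\in X_1\cup\bigcup_{j\in J}X_j$ for $p<i\le n$ with the following property. If each switch is counted with weight $\frac12$ in each of its positions, then every row $j$ has sum $k_j\tau_j$ and sum of squares $k_j\tau_j^2$.*

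**Proof** We first show how to realize a prescribed variance with rational numbers. Fix a rational $h>0$ and an integer $b\ge1$, and let $R\ge0$ be rational. Write

$$\frac{R}{b(b+1)h^2}=n_0+\frac{xy}{y^2}$$

with integers $n_0\ge0$ and $0\le x<y$. Every power of two is a square or a sum of two squares. Expanding $xy$ in binary thus expresses the right side as a sum of $n_0+O(\log 2y)$ terms $\theta^2$ with rational $\theta\in[0,1]$. Concatenate the corresponding blocks $\theta h\,(b,-1,\dots,-1)\in\mathbb R^{b+1}$. The resulting *filler* has sum zero, squared norm $R$, and entries in $[-h,bh]$. Its length is at most $R/(bh^2)$ plus a constant times the bit length of $R$.

Now reserve a set $N$ of $\lceil k_1\rceil$ columns outside $T$, divided as evenly as possible among the types $X_j$, $j\in J$. The remaining columns form a set $Z$ and have type $X_1$. All limits below are uniform as $n/L\to\infty$. We have $|N|/n\to1-z_1$ and $|Z|/n\to z_1$.

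The undetermined entries are those of row 1 on $N$ and those of the rows $l\ge2$ on $Z$. In each row, the two requirements prescribe their mean and the sum $R$ of their squared deviations from it. These are rationals of length $O(L+\log n)=o(n)$. We set all these entries to the mean and add a filler.

For row 1, the required sum and sum of squares on $N$ are

$$Y_1=k_1-\tfrac12\sum a_i,\qquad Y_2=k_1-\tfrac12\sum a_i^2 .$$

Since $Y_2\ge Y_1$ and $0<Y_1\le|N|$, we have $R=Y_2-Y_1^2/|N|\ge0$. The mean tends to 1, and $R/n\to0$. A filler with $h=\eta/2$ and $b=1$ fits into $N$ and keeps the entries in $[1-\eta,1+\eta]$.

For row $l\ge2$, the columns outside $Z$ contribute $(\psi_l-z_1)Kn+o(n)$ to the sum and $(\psi_l-z_1)K^2n+o(n)$ to the sum of squares. Moreover $k_l\tau_l/n\to K\psi_l$. Hence the mean on $Z$ tends to $K$, and

$$R/n\to K\psi_l(\tau_l-K)>0 .$$

By (5), a filler with $h=K/4$ and $b=\nu$ fits into $Z$. It keeps the entries in $[K/2,K']$. ∎

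Let $j(i)$ be the row of the zero in $P_{\bullet i}$. Put $\rho_i:=\pi$ for $i\notin T$. For $i\in T$, rational values $\rho_i\in(0,\varepsilon]$ will be specified below. Define

$$b_i:=\beta(P_{\bullet i})-\rho_ie_{j(i)} .$$

By Proposition 6(iii), a linear program of constant size yields a rational $V_{\bullet i}\ge0$ with $W^\top V_{\bullet i}=b_i$. This defines $V$. The $b_i$ are bounded and $W\ge0$ has no zero row, so $\|V\|^2=O(n)$.

### 5.2 Optimality Properties

For $I\subseteq T$, let $H^I$ be the matrix $P$ with the switches in $I$ moved to their second position. By Proposition 7,

$$\sum_iH^I_{1i}-k_1=\tfrac12\sum_{T}a_i-\sum_Ia_i,\qquad\|H^I_{1\bullet}\|^2-k_1=\tfrac12\sum_Ta_i^2-\sum_Ia_i^2.\tag{8}$$

Call $I$ *balanced* if both quantities vanish. For an arbitrary $H$, write

$$d^i:=H_{\bullet i}-P_{\bullet i},\quad u^i:=d^i-d^i_1v,\quad\Delta_j:=t_j-k_j\tau_j,\quad g_j:=\|H_{j\bullet}\|^2-t_j^2/k_j,$$

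and set

$$\gamma:=\|V\|^2-\sum_iP_{\bullet i}^\top(A-\Lambda)P_{\bullet i}-\sum_j\Lambda_{jj}k_j\tau_j^2 .$$

**Proposition 8** *Every feasible $H$ satisfies $g_1\ge0$ and*

$$\begin{aligned}f(H)-\gamma\ \ge\ &\lambda g_1+\frac{\lambda\Delta_1^2}{2n}+\frac\alpha4\sum_i\|u^i\|^2+\varepsilon\sum_{i\notin T}\|d^i\|^2\\&+2\sum_{i\in T}(\varepsilon H_{1i}+\rho_i-\varepsilon a_i)H_{2i}.\end{aligned}\tag{9}$$

*If $I$ is balanced, then $H^I$ is feasible, has row sums $k_j\tau_j$, and satisfies*

$$f(H^I)=\gamma+2|v_2|\sum_{i\in I}a_i(\rho_i-\varepsilon a_i).\tag{10}$$

**Proof** Insert $b_i=(A-\Lambda)P_{\bullet i}+\Lambda\tau-\rho_ie_{j(i)}$ into $f$ and complete the squares. This gives the identity

$$f(H)-\gamma=\sum_j\Lambda_{jj}\Big(g_j+\frac{\Delta_j^2}{k_j}\Big)+\sum_i\Big(d^{i\top}(A-\Lambda)d^i+2\rho_iH_{j(i),i}\Big).\tag{11}$$

Feasibility gives $g_1\ge0$. For $l\ge2$ it gives $\Lambda_{ll}g_l\ge0$, because $g_l\le0$ in Case I and $\delta_l=0$ in Case II.

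Next we control the concave terms $-\delta_l\Delta_l^2/k_l$. By Proposition 7, $\Delta=\sum_id^i+\frac12(\sum_Ta_i)v$. Since $v_1=1$, this yields $\Delta=\Delta_1v+\sum_iu^i$. Using $k_l\ge(1-z')n$ and Proposition 6(ii),

$$\sum_{l\ge2}\frac{\delta_l\Delta_l^2}{k_l}\le\frac{2\max_l\delta_l}{1-z'}\Big(\frac{\|v\|^2\Delta_1^2}{n}+\sum_i\|u^i\|^2\Big)\le\frac{\lambda\Delta_1^2}{2n}+\frac\alpha4\sum_i\|u^i\|^2 .$$

For $i\notin T$, (6) and Proposition 6(iv) bound the $i$-th column term of (11) from below by

$$\alpha\|u^i\|^2-\varepsilon\|d^i\|^2+2\pi d^i_{j(i)}\ \ge\ \tfrac\alpha2\|u^i\|^2+\varepsilon\|d^i\|^2 .$$

For $i\in T$, by (6), this term equals

$$u^{i\top}\tilde Au^i+2(\varepsilon H_{1i}+\rho_i-\varepsilon a_i)H_{2i}.\tag{12}$$

Summing these estimates and using $k_1\le n$ proves (9).

Now let $I$ be balanced. In a row $l\ge2$, all switches have the same entry $y\in\{0,K\}$ in their first position. Moving those in $I$ changes the row sum by $-v_l\sum_Ia_i$ and the sum of squares by $-2yv_l\sum_Ia_i+v_l^2\sum_Ia_i^2$. Each is half the change caused by moving all switches. By Proposition 7 and (8), $H^I$ has $\Delta_j=g_j=0$ in every row. Its rows thus have sparseness $s^{\min}$ or $s'$, so it is feasible. All $u^i$ vanish, and (11) and (12) give (10). ∎

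### 5.3 NP-Hardness

Subset sum problems with several prescribed moments are known to be NP-hard (Gandikota et al., 2016). We include a short proof of the variant needed here.

**Proposition 9** *Deciding whether rationals $a_1,\dots,a_p\in[1-\eta,1]$ admit a balanced set is NP-hard.*

**Proof** We reduce from PARTITION (Garey and Johnson, 1979), which asks whether positive integers $c_i$ admit signs with $\sum\pm c_i=0$. Put $\Gamma:=8\sum c_i^2+1$. For each $i$, form the four numbers

$$y_{i,\phi,\phi'}:=\phi\,\Gamma^{2i+1}+\phi'c_i,\qquad\phi,\phi'\in\{\pm1\}.$$

Assign a sign $\chi$ to each number. Let $\chi_i^{00},\chi_i^{10},\chi_i^{01},\chi_i^{11}$ be the sums of $\chi,\ \chi\phi,\ \chi\phi',\ \chi\phi\phi'$ over the $i$-th quadruple. Then

$$\begin{aligned}\sum\chi y&=\sum_i\chi_i^{10}\Gamma^{2i+1}+\sum_i\chi_i^{01}c_i,\\ \sum\chi y^2&=\sum_i\chi_i^{00}\Gamma^{4i+2}+\sum_i2\chi_i^{11}c_i\Gamma^{2i+1}+\sum_i\chi_i^{00}c_i^2 .\end{aligned}$$

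In each line, the coefficients of the powers of $\Gamma$ are integers of absolute value less than $\Gamma$. Both sums therefore vanish exactly when all $\chi_i^{00},\chi_i^{10},\chi_i^{11}$ vanish and $\sum\chi_i^{01}c_i=0$. The first condition says that $\chi=\pm\phi'$ on each quadruple, so that $\chi_i^{01}=\pm4$. Hence such signs exist exactly when the PARTITION instance is solvable, and they satisfy $\sum\chi=0$.

Finally, let $Y:=\sum|y|$ and $Y':=\lceil2Y/\eta\rceil$, and replace each $y$ by $a:=(Y'+y)/(Y'+Y)\in[1-\eta,1]$. Since $Y'>Y$, the equation $\sum\chi a=0$ is equivalent to $\sum\chi=\sum\chi y=0$. Given this, $\sum\chi a^2=0$ is equivalent to $\sum\chi y^2=0$. ∎

**Proof of Theorem 1(b)** Use the smallest square $n\ge C_0L$, and set $\rho_i:=\varepsilon a_i$ for $i\in T$. All terms on the right of (9) are then non-negative. If a balanced set exists, (10) shows that the minimum equals $\gamma$.

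Conversely, let $H$ be feasible with $f(H)\le\gamma+\omega$, where $\omega\le1$. By (9), each of the following is $O(\sqrt\omega)$: every $u^i$, every $d^i$ with $i\notin T$, and $\min(H_{1i},H_{2i})$ for every $i\in T$. For a switch we have

$$H_{1i}=a_i+d_1^i,\qquad H_{2i}=v_2d_1^i+u_2^i,$$

so $d_1^i$ is within $O(\sqrt\omega)$ of $-a_i$ or of $0$. Thus $H$ is entrywise within $O(\sqrt\omega)$ of some $H^I$.

Inequality (9) also gives $\Delta_1=O(\sqrt{n\omega})$ and $g_1=O(\omega)$. Hence

$$\|H_{1\bullet}\|^2-k_1=g_1+2\Delta_1+\Delta_1^2/k_1=O(\sqrt{n\omega}).$$

Both quantities in (8) are consequently $O(n\sqrt\omega)$. They are integer multiples of $1/(2U^2)$, where $U$ is the least common denominator of the $a_i$. For $\omega=c/(n^2U^4)$ with a sufficiently small constant $c>0$, they must vanish, so $I$ is balanced. Proposition 9 completes the proof. ∎

**Remark 10** *The gap $\omega$ is exponentially small. Theorem 1(b) excludes running times polynomial in the input length and in $\log(1/\omega)$, unless P = NP. It does not exclude running times polynomial in $1/\omega$.*

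### 5.4 Local Minima

**Proof of Theorem 2(b)** Take all $a_i=1$. Then $L=O(p)$, so Proposition 7 permits $p=\Theta(n)$ with $p$ divisible by 4. Fix $T_0\subset T$ with $|T_0|=p/4$. Set $\rho_i:=\varepsilon/2$ on $T_0$ and $\rho_i:=\varepsilon$ on $T\setminus T_0$.

Every $I\subseteq T\setminus T_0$ with $|I|=p/2$ is balanced, and $f(H^I)=\gamma$ by (10). Near $H^I$ we have $H_{1i}>\frac12$ for $i\in T_0$, so all terms on the right of (9) are non-negative. If they all vanish, then $d^i=0$ outside $T$, and every switch has $u^i=0$ and $H_{1i}H_{2i}=0$. Every switch is then in one of its two positions, which near $H^I$ forces $H=H^I$. We obtain $\binom{3p/4}{p/4}\ge3^{p/4}$ strict local minimizers with identical row sums.

Now exchange the columns of $H^I$ in $T_0$ with $p/4$ of its columns in $I$. The result is $H^{I'}$ for a balanced set $I'\supseteq T_0$. By (10), its objective value is $\gamma-\varepsilon|v_2|p/4$. Since $\|V\|^2=O(n)$, the improvement is at least a constant times $\|V\|^2$. ∎

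**Remark 11** *Suppose a step minimizes $f$ over a convex subset of the feasible set that contains the current iterate. A cone program with tangent-plane constraints on all rows is of this kind. Since $f$ is strictly convex, such a step leaves each of these local minimizers unchanged.*

## 6. Examples

We evaluate the threshold in three settings.

### 6.1 Two Basis Functions

For two overlapping basis functions, the tractable region is

$$(1-s^{\min})^2+(1-s^{\max})^2\ge1 .$$

The interval $[0.2,\,0.4]$ lies on its boundary and gives a polynomial-time problem. The interval $[0.2,\,0.41]$ gives an NP-hard one. Both statements hold for every linearly independent overlapping pair, however close to orthogonal.

### 6.2 Min-Sparsity Only

Heiler and Schnörr (2006, Remark 5) single out $s^{\max}=1$, where their cone programs reduce to quadratic programs. Here $\sigma=z(s^{\min})+q-1$. For every rational $s^{\min}\in(0,1)$, the step is polynomial for orthogonal bases and NP-hard for all other bases of full column rank. For a non-orthogonal basis, dropping the max-sparsity constraint therefore makes each iteration simpler but always places the problem in the hard regime.

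### 6.3 Equality Constraints

For $s^{\min}=s^{\max}=s$, the tractable range is $s\le1-\sqrt{1-1/q}$.

| $q$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| critical $s$ | 0.293 | 0.184 | 0.134 | 0.106 | 0.051 |

Table 1: **Critical sparseness** for equality constraints, rounded to three digits.

By transposition, all results apply to the $W$-step as well. Consider five basis functions on $19\times19$ images, as in the face experiment of Heiler and Schnörr (2006, Figure 1). For $s=0.1$ and $q=5$, condition (2) reads $325.8\le353$, so the relaxation is exact at this size. For $s=0.2$ and $q=5$ we have $\sigma=1.8$, which is in the hard regime.

## 7. Conclusion

For every fixed basis of full column rank, and unless P = NP, local optimization of the sparse coefficient step can be replaced by exact polynomial-time global optimization precisely when $\sigma\le1$. Below the threshold, the rows in each component are forced to overlap, and the overlap leaves room to round a semidefinite relaxation. Above it, every column can carry a zero, and the choice of its row is a hard combinatorial problem.

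Two questions remain open here: whether a practical method can optimize the row sums below the threshold, and how hard it is to find some local minimizer for a fixed basis above it.
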